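# Degrees of Freedom and Efficiency Loss for Chi-Square Tests in IV Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $k\ge2$ instruments and heteroskedastic or autocorrelated (HAC) errors, the Lagrange multiplier test uses one linear combination of the moments and can miss distant alternatives. The Anderson–Rubin (AR) test uses all $k$. We ask how many are needed. We work in the Gaussian model with one endogenous regressor and a known covariance matrix, under a generic eigenvalue condition that excludes homoskedasticity. Efficiency is the worst-case share of the AR noncentrality retained at well-separated alternatives. One combination always has efficiency zero. For two combinations chosen from the conditioning statistic, the best efficiency is exactly $1/(k-1)$ under pure heteroskedasticity, and its infimum over HAC designs is exactly $\sin^2(\pi/(2k-2))$. For $q\ge3$ such combinations the infimum has order $q/k$. The loss disappears when each combination may depend on the values of the earlier ones. We give a closed-form statistic that is exactly $\chi^2_3$ under the null and has efficiency one for every $k\ge3$. Under pure heteroskedasticity and $k\ge4$, three is the minimum.

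## 1 Introduction

This paper asks how many degrees of freedom a weak-instrument-robust chi-square test needs in order to detect every well-separated alternative. We consider statistics that project the $k$ standardized moments on $q$ directions chosen from the data, and we bound the share of the signal that survives. For generic covariance matrices, the answer depends on whether the directions are chosen together or one after another.

The test of Anderson and Rubin (1949) takes $q=k$. It keeps the whole signal, but its critical value grows with $k$. The Lagrange multiplier (LM) test of Kleibergen (2002, 2005) and Moreira (2009) takes $q=1$. Its direction is computed from a statistic that is independent of the moments under the null. It is optimal against local alternatives when instruments are strong.

Moreira, Ridder, and Sharifvaghefi (2026), henceforth MRS, show that this reduction can be costly with HAC errors; see also Moreira and Ridder (2020). They measure separation by the AR noncentrality $d$, and prove that the largest attainable power–size gap tends to one exactly when $d\to\infty$. The AR and conditional likelihood ratio (CLR) tests reach this limit. In what MRS call impossibility designs, the LM test does not.

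The usual remedies bring back all $k$ moments. Kleibergen (2005) and Andrews (2016) combine LM with AR. The CLR test of Moreira (2003), extended to HAC errors by Andrews and Mikusheva (2016) and Moreira and Moreira (2019), uses the full likelihood. It requires global minimization and conditional critical values; see Moreira, Newey, and Sharifvaghefi (2026). These results leave open whether a better direction, or a few more directions, would be enough. We know of no earlier treatment of that question.

We define the efficiency of a choice of directions as the share of $d$ that it retains, uniformly over alternatives, as $d\to\infty$. This is a uniform version of the efficiency of Bahadur (1960). The model is Gaussian, with fixed $k$ and known covariance matrix. The results described next assume that each real eigenvalue of the standardized cross-covariance matrix has a one-dimensional eigenspace. This holds for almost every covariance matrix, but not under homoskedasticity.

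Our first result is that three directions give efficiency one for any $k\ge3$. The first direction selects an instrument that is strong at the true parameter value. The second gives an IV estimate with that instrument. The third points at the alternative implied by the estimate. The statistic has a closed form and is exactly $\chi_3^2$ under the null.

Our second set of results concerns *one-step* rules, which choose every direction from the conditioning statistic alone, as LM does. The table reports the best attainable efficiency. The cross-covariance matrix is symmetric when errors are heteroskedastic but independent across observations.

| Rules and designs | $q=1$ | $q=2$ | $3\le q\le k$ |
|---|---|---|---|
| One-step, each symmetric design | $0$ | $1/(k-1)$ | order $q/k$ |
| One-step, infimum over HAC designs | $0$ | $\sin^2\frac{\pi}{2(k-1)}$ | order $q/k$ |
| Sequential, each design | $0$ | at most $3/k$ if symmetric | $1$ |

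A one-step rule therefore needs a number of directions proportional to $k$ to guarantee a fixed share of the signal. With two directions, autocorrelation can cost a further factor of order $k$, and a third direction removes that cost.

We borrow several ideas. Choosing directions from independent data while keeping an exact null distribution goes back at least to Milliken and Graybill (1970). It also underlies the split-sample tests of Dufour and Jasiak (2001), whereas our statistic needs no sample split or randomization. The HAC bounds are related to the problem of covering a sphere by zones, solved by Jiang and Polyanskii (2017). Ortega-Moreno (2021), Zhao (2022), and Glazyrin, Karasev, and Polyanskii (2021) find points far from a hypersurface by maximizing its defining polynomial, and the last paper uses subharmonicity in the complex case. We need a subspace far from a curve, so we apply their method to a resultant, the Chow form of the curve. Guo (2021) uses Chow forms to find subspaces that avoid a variety.

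Section 2 sets up the model and defines efficiency. Section 3 constructs the test with three degrees of freedom. Section 4 derives the efficiency bounds, and Section 5 concludes. The appendix contains all proofs.

## 2 Model and test statistics

Consider
$$y_1=y_2\beta^*+\mathbf u,\qquad y_2=Z\boldsymbol\pi+\mathbf v,$$
where $Z$ is a nonrandom $n\times k$ matrix of rank $k\ge2$. We test $H_0:\beta^*=\beta_0$. Let $\Delta=\beta^*-\beta_0$, $\mu=(Z'Z)^{1/2}\boldsymbol\pi$, and
$$R_1=(Z'Z)^{-1/2}Z'(y_1-\beta_0y_2),\qquad R_2=(Z'Z)^{-1/2}Z'y_2.$$
As in MRS, $(R_1,R_2)$ is normal with mean $(\Delta\mu,\mu)$. Its covariance matrix $\Sigma$, with blocks $\Sigma_{ij}$, is known and positive definite. We call $\Sigma$ the design. Define
$$S=\Sigma_{11}^{-1/2}R_1,\qquad B=\Sigma_{11}^{-1/2}\Sigma_{21}\Sigma_{11}^{-1/2},\qquad X=\Sigma_{11}^{-1/2}R_2-BS.$$
The vector $X$ is a known invertible linear transformation of the usual conditioning statistic $T$. Writing $|\cdot|$ for the Euclidean norm, we have $AR=|S|^2$ and $LM=(X'S)^2/|X|^2$.

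We can write $S=m+U_S$ and $X=x+U_X$. Here $U_S\sim N(0,I)$, and $U_X$ is an independent centered normal vector with a fixed nonsingular covariance matrix. Under the null, $m=0$ and $x$ is unrestricted. Under the alternative,
$$m=\Delta\Sigma_{11}^{-1/2}\mu,\qquad x=(tI-B)m,\qquad t=1/\Delta.\tag{1}$$
The separated alternatives of MRS are $\mathcal A_d=\{(m,t):|m|^2\ge d\}$. We also allow $t=0$. This changes no supremum below, because for fixed $m$ the law of the data is continuous in $t$ in total variation. The impossibility condition of MRS is $m'Bm=0$, which says that $m'x=0$ at $t=0$.

**Assumption SE (Simple Eigenspaces).** Every real eigenvalue of $B$ has a one-dimensional eigenspace.

Assumption SE holds for almost every $\Sigma$. It also holds for almost every $\Sigma$ with $\Sigma_{21}$ symmetric, which is the case under pure heteroskedasticity. Under homoskedasticity $B$ is a multiple of $I$, and the assumption fails.

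A *rule with $q$ directions* produces orthonormal vectors $w_1,\dots,w_q$ and values $s_i=w_i'S$, where $w_i$ is a measurable function of $(X,s_1,\dots,s_{i-1})$. A rule may depend on $\Sigma$ but not on $d$. It is *one-step* if every $w_i$ depends on $X$ alone. Its projection and statistic are
$$\Pi=\sum_{i=1}^qw_iw_i',\qquad K=|\Pi S|^2=\sum_{i=1}^qs_i^2.$$
Its *efficiency* is
$$\operatorname{eff}(\Pi)=\sup\Big\{\rho\ge0:\ \lim_{d\to\infty}\sup_{\mathcal A_d}\Pr\big(|\Pi m|^2<\rho|m|^2\big)=0\Big\}.$$
Lemma 1 shows that this number determines how fast size can vanish while power tends to one. Its converse part covers every test that uses the retained data.

**Lemma 1.** *The following hold for every rule.*

*(i) Under $H_0$, $K\sim\chi^2_q$, independently of $X$.*

*(ii) If $0<\rho<\operatorname{eff}(\Pi)$, the chi-square test based on $K$ with size $e^{-\rho d/2}$ has power tending to one uniformly on $\mathcal A_d$.*

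*(iii) If $\rho>\operatorname{eff}(\Pi)$, no tests based on $(X,s_1,\dots,s_q)$ with size at most $e^{-\rho d/2}$ have power tending to one uniformly on $\mathcal A_d$.*

The full data have efficiency one. Any positive efficiency implies that the power–size gap tends to one, so the test attains the frontier in the sense of MRS.

## 3 A test with three degrees of freedom

Let $k\ge3$. By (1), we could estimate $m$ from $X$ if we knew $t$ and if $tI-B$ were well conditioned. Two obstacles arise. An instrument computed from $X$ may be irrelevant at the true parameter value, so that it does not identify $t$. Also, when $t$ is near an eigenvalue of $B$, the vector $X$ says little about the component of $m$ along the eigenvector. One preliminary direction deals with both.

Let $v_1,\dots,v_r$ be unit vectors spanning the one-dimensional real eigenspaces of $B$. Fix a unit vector $\zeta$ orthogonal to none of them, and a number $\theta_0>0$ with $\theta_0\|B\|\le1/5$.

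*Step 1.* Among the vectors $X/|X|+a\zeta$ with $a\in\{0,\frac1{2k},\frac2{2k},\dots,\frac12\}$, let $w$ maximize $\min_j|w'v_j|$. Take the smallest $a$ in case of a tie, and $a=0$ if $r=0$. Observe $w'S$.

*Step 2.* Let $\theta=-\theta_0$ if $w'S\ge0$, and $\theta=\theta_0$ otherwise. Put $z=(I-\theta B')^{-1}w$, observe $z'S$, and compute
$$\hat t=\frac{z'(X+BS)}{z'S}.$$
Since $X+BS=\Sigma_{11}^{-1/2}R_2$, this is the reciprocal of an IV estimate of $\Delta$.

*Step 3.* Compute the least squares solution
$$\hat m=\arg\min_u\big\{|(\hat tI-B)u-X|^2+(w'u-w'S)^2\big\},$$
taking the one of smallest norm if it is not unique.

Apply Gram–Schmidt to $w,z,\hat m$. If a vector lies in the span of its predecessors, replace it by the first coordinate vector that does not. Let $\Pi_3$ be the resulting projection and $K_3=|\Pi_3S|^2$.

Because $\theta z'BS=z'S-w'S$, both $\hat t$ and $\hat m$ depend on $S$ only through $w'S$ and $z'S$. The construction is therefore a rule in the sense of Section 2. The same identity gives
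$$(1-\theta\hat t)\,z'S=w'S-\theta z'X.\tag{2}$$
We show in the appendix that $z'X\ge|X|/8$. The sign of $\theta$ then prevents the two terms on the right from cancelling, and this makes $z$ a strong instrument. Theorem 1 states the consequence.

**Theorem 1.** *Let $k\ge3$. For every $\Sigma$, $K_3\sim\chi^2_3$ under $H_0$. Let $\mathcal T\subset\mathbb R$ be closed and contain no eigenvalue of $B$ whose eigenspace has dimension two or more. There are constants $C,c>0$, depending on $\Sigma,\zeta,\theta_0$, and $\mathcal T$, such that for every alternative with $t\in\mathcal T$,*
$$0\le AR-K_3\le C\big(|U_S|^2+|U_X|^2\big)\quad\text{almost surely},$$
*and*
$$\Pr(K_3>c_\alpha)\ge1-2\exp\big\{-c(\sqrt d-\sqrt{c_\alpha})^2\big\}\quad\text{whenever }0\le c_\alpha\le d\le|m|^2.$$
*Under Assumption SE we may take $\mathcal T=\mathbb R$, and $\operatorname{eff}(\Pi_3)=1$.*

Thus, under Assumption SE, the $k-3$ discarded directions contribute an amount that is bounded in probability, however distant the alternative. This includes all impossibility designs that satisfy the assumption.

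Without Assumption SE, the theorem excludes only neighborhoods of finitely many values of $t$. For example, the design in Figure 1 of MRS has two repeated nonzero eigenvalues. The bounds apply there in a neighborhood of $t=0$, which is where LM fails.

The gain over AR appears under local alternatives.

**Proposition 1.** *Let $k\ge3$ and fix any $\Sigma$. Suppose $\mu/\sqrt n\to\mu_\infty\ne0$ and $\Delta=h_\Delta/\sqrt n$. Then $K_3$ converges in distribution to a noncentral $\chi^2_3$ with noncentrality $h_\Delta^2\mu_\infty'\Sigma_{11}^{-1}\mu_\infty$.*

AR and LM have the same limiting noncentrality. The new test is therefore locally more powerful than AR when $k>3$. It is locally less powerful than LM, but the cost is two degrees of freedom for every $k$.

## 4 One-step tests and efficiency loss

Let $E_q(\Sigma)$ be the supremum of $\operatorname{eff}(\Pi)$ over one-step rules with $q$ directions.

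### 4.1 Benchmark: one direction

A one-step rule must treat alike all alternatives that give $X$ the same mean. Define
$$\mathcal M_x=\{m:(tI-B)m=x\text{ for some }t\in\mathbb R\},$$
$$\mathcal N_x=\{u:\ u,\ Bu,\ x\text{ are linearly dependent}\}\supset\mathcal M_x.$$
For a set $\mathcal S$ with a nonzero element, let
$$\kappa_q(\mathcal S)=\max_\Pi\inf_{u\in\mathcal S\setminus\{0\}}\frac{|\Pi u|^2}{|u|^2},$$
where the maximum is over nonrandom orthogonal projections of rank $q$. Lemma 2 reduces the statistical problem to this geometric one.

**Lemma 2.** *(i) $E_q(\Sigma)\le\kappa_q(\mathcal M_x)$ whenever $\mathcal M_x$ has a nonzero element. (ii) $E_q(\Sigma)\ge\inf_{x\ne0}\kappa_q(\mathcal N_x)$.*

For a suitable $x$, the directions in $\mathcal M_x$ come arbitrarily close to every hyperplane. Replacing the LM direction by another one therefore cannot give positive efficiency.

**Proposition 2.** *For every $\Sigma$ and every $k\ge2$, $E_1(\Sigma)=0$.*

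### 4.2 Heteroskedastic errors

Suppose $\Sigma_{21}$ is symmetric and Assumption SE holds. Rotate coordinates so that $B=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, with distinct $\lambda_j$. Almost surely every $X_j$ is nonzero. Put
$$P_j(t)=X_j\prod_{l\ne j}(t-\lambda_l).$$
The polynomial $\sum_jP_j^2$ has degree $2k-2$ and is positive on $\mathbb R$. Hence it equals $|h|^2$ on $\mathbb R$, where $h$ has leading coefficient $|X|$ and $k-1$ roots, all in the open upper half-plane. Define
$$f_j=h(\lambda_j)/P_j(\lambda_j),\qquad j=1,\dots,k.\tag{3}$$
The real and imaginary parts of $f$ turn out to be an optimal pair of directions.

**Theorem 2.** *Suppose $\Sigma_{21}$ is symmetric and Assumption SE holds. For $2\le q\le k$,*
$$\frac{\lfloor q/2\rfloor}{k-1}\le E_q(\Sigma)\le\frac{q-1}{k-1}.$$
*In particular $E_2(\Sigma)=1/(k-1)$. The projection on the span of $\operatorname{Re}f$ and $\operatorname{Im}f$ attains this value.*

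The value of $E_2$ does not depend on the eigenvalues. It is the same whether or not the design admits the impossibility condition of MRS.

### 4.3 HAC errors

With autocorrelation, the eigenvectors of $B$ need not be real or orthogonal. We rely instead on the algebraic degree of $\mathcal N_x$.

A *curve of degree $D\ge1$* is a set $\{aP(t_0,t_1):a,t_0,t_1\in\mathbb R\}\subset\mathbb R^k$, where the entries of $P$ are real homogeneous polynomials of degree $D$ with no common zero in $\mathbb C^2\setminus\{0\}$. A curve of degree one is a plane through the origin.

**Lemma 3.** *Under Assumption SE, for every $x\ne0$, the set $\mathcal N_x$ lies in a union of curves whose degrees sum to at most $k-1$.*

**Lemma 4.** *Let $\mathcal S\subset\mathbb R^k$ be a union of curves whose degrees sum to $D$. Then (i) $\kappa_2(\mathcal S)\ge\sin^2(\pi/(2D))$, and (ii) $\kappa_3(\mathcal S)\ge1/(81D)$ if $k\ge3$.*

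For $k\ge3$, the first bound is attained by $D$ equally spaced planes that share an axis in a three-dimensional subspace. HAC designs can approximate this configuration, which gives the exact worst case.

**Theorem 3.** *Let the infima range over designs with $k$ instruments that satisfy Assumption SE. Then*
$$\inf_\Sigma E_2(\Sigma)=\sin^2\frac{\pi}{2(k-1)},$$
*and, for $3\le q\le k$,*
$$\frac{q}{410(k-1)}\le\inf_\Sigma E_q(\Sigma)\le\frac{q-1}{k-1}.$$

With four instruments, as in the application of MRS, the two-direction values in Theorems 2 and 3 are $1/3$ and $1/4$. With ten instruments they are about $0.11$ and $0.03$. We have not optimized the constant $410$.

### 4.4 Implications for sequential rules

Every rule with one direction is one-step, so Proposition 2 applies to it. The next result treats two sequential directions, and shows that Assumption SE cannot simply be dropped from Theorem 1.

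**Proposition 3.** *(i) If $\Sigma_{21}$ is symmetric, every rule with two directions has efficiency at most $3/k$. (ii) If $B$ is a multiple of $I$, every rule with $q<k$ directions has efficiency zero.*

The loss in part (ii) comes from the single value of $t$ at which $X$ has mean zero for all $m$. Combining part (i) with Theorem 1 and Proposition 2 answers our question.

**Corollary 1.** *Suppose $k\ge4$, $\Sigma_{21}$ is symmetric, and Assumption SE holds. The least number of directions that gives efficiency one is three. Among one-step rules it is $k$.*

## 5 Conclusion

Under Assumption SE, the information lost by the LM test can be recovered with two more degrees of freedom. Three directions chosen in sequence retain the AR noncentrality to first order and keep an exact chi-square null distribution. Directions chosen from the conditioning statistic alone can guarantee only a share of order $q/k$, and a share of smaller order when $q\le2$.

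These results concern a known, fixed covariance matrix and a criterion in which size tends to zero. The constants in Theorem 1 depend on the design, so the theorem does not rank $K_3$ against AR or CLR at conventional levels and moderate separation. The exact value of $\inf_\Sigma E_q(\Sigma)$ for $3\le q<k$ remains open, as does the case of several endogenous regressors.

## Appendix: Proofs

### Proof of Lemma 1

Let $\Pi_{(i)}=\sum_{l\le i}w_lw_l'$. Orthogonal components of a normal vector with spherical covariance are independent. By induction, conditionally on $(X,s_1,\dots,s_i)$,
$$(I-\Pi_{(i)})S\sim N\big((I-\Pi_{(i)})m,\ I-\Pi_{(i)}\big).$$
Hence $s_{i+1}$ is conditionally $N(w_{i+1}'m,1)$. The variables $\xi_i=s_i-w_i'm$ are therefore independent standard normals, independent of $X$. This proves (i).

For (ii), the critical value is $\rho d+o(d)$, and $\sqrt K\ge|\Pi m|-|U_S|$. Apply the definition of efficiency at a level strictly between $\rho$ and $\operatorname{eff}(\Pi)$.

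For (iii), choose $\operatorname{eff}(\Pi)<\rho_1<\rho$. There are $c>0$ and a sequence of alternatives with $d=|m|^2\to\infty$ and $\Pr(|\Pi m|^2<\rho_1d)\ge c$. Compare each with the null distribution that has the same $x$. The log likelihood ratio of $(X,s_1,\dots,s_q)$ is
$$\sum_i\Big\{(w_i'm)s_i-\tfrac12(w_i'm)^2\Big\}=\tfrac12|\Pi m|^2+m'\Pi U_S\le\tfrac12|\Pi m|^2+\sqrt d\,|U_S|.$$
Under the alternative, it is at most $(\rho+\rho_1)d/4$ with probability at least $c-o(1)$. Any test of the stated size thus has power at most
$$1-c+o(1)+e^{(\rho+\rho_1)d/4}e^{-\rho d/2}=1-c+o(1).\qquad\blacksquare$$

### Proof of Theorem 1

The null distribution follows from Lemma 1. Almost surely $X\ne0$ and $z'S\ne0$, and the rest of the argument is deterministic until its last step. The constants $c,C>0$ may change from line to line. Put $\varepsilon=|U_S|+|U_X|$ and $\tau=1+|t|$.

*The first two directions.* Let $\delta=\min_j|\zeta'v_j|/(4k)$. For each $j$, the $k+1$ candidate values of $w'v_j$ are at least $2\delta$ apart, so at most one lies in $(-\delta,\delta)$. Since $r\le k$, the selected vector satisfies
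$$|w'v_j|\ge\delta\ \text{ for all }j,\qquad|w|\le3/2,\qquad w'X\ge|X|/2.\tag{4}$$
The first condition is vacuous if $r=0$. Since $\|(I-\theta B)^{-1}-I\|\le1/4$, we also have $|z|\le2$ and $z'X\ge|X|/8$.

*A rank condition.* Choose $\delta_0\in(0,1/2]$ so small that the closure $\mathcal T_0$ of
$$\{\tilde t:\ |\tilde t-t|\le\delta_0(1+|t|)\text{ for some }t\in\mathcal T\}$$
still contains no excluded eigenvalue. We claim that
$$|(\tilde tI-B)u|+|w'u|\ge c(1+|\tilde t|)\,|u|\qquad\text{for all }\tilde t\in\mathcal T_0,\ u\in\mathbb R^k.\tag{5}$$
For $|\tilde t|\ge2\|B\|+1$, the first term suffices. The remaining $\tilde t$, the unit vectors $u$, and the vectors $w$ that satisfy the first two conditions in (4) form a compact set. On this set the left side can vanish only if $u=\pm v_j$ and $w'v_j=0$, which (4) excludes. This proves (5).

*Estimation of $t$.* By the choice of $\theta$, and by (5) with $\tilde t=t$ and $u=m$,
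$$|w'S-\theta z'X|\ge|w'S|+\theta_0|X|/8\ge c\tau|m|-C\varepsilon.\tag{6}$$
By (1),
$$|(\hat t-t)z'S|=\big|z'\{U_X+(B-tI)U_S\}\big|\le C\tau\varepsilon.\tag{7}$$
Combining (2), (6), and (7) gives $|1-\theta t|\,|z'S|\ge\tau(c|m|-C\varepsilon)$. Also $|1-\theta t|\le C\tau$. Suppose $\varepsilon<\delta_1|m|$, where $\delta_1$ is a sufficiently small constant. Then $|z'S|\ge c|m|$, and (7) gives
$$|\hat t-t|\le C\tau\varepsilon/|m|\le\delta_0\tau.$$
In particular, $\hat t\in\mathcal T_0$ and $1+|\hat t|\ge\tau/2$.

*Estimation of $m$.* Write $Lu=((\hat tI-B)u,\,w'u)$ and $b=(X,\,w'S)$. Then
$$|L\hat m-b|\le|Lm-b|\le|\hat t-t|\,|m|+C\varepsilon\le C\tau\varepsilon.$$
So $|L(\hat m-m)|\le C\tau\varepsilon$, and (5) at $\hat t$ gives $|\hat m-m|\le C\varepsilon$. Since $\Pi_3\hat m=\hat m$,
$$|(I-\Pi_3)m|\le C\varepsilon.\tag{8}$$
If instead $\varepsilon\ge\delta_1|m|$, then (8) holds trivially.

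*The stated bounds.* By (8), $AR-K_3=|(I-\Pi_3)S|^2\le C\varepsilon^2$. Moreover, both $|\Pi_3m|$ and $\sqrt{K_3}$ are at least $|m|-C\varepsilon$. The law of $\varepsilon$ does not depend on $(m,t)$, so the efficiency is one when $\mathcal T=\mathbb R$. Finally, choose $c$ so that $\mathbb E\exp(cC^2\varepsilon^2)\le2$. Markov's inequality gives the power bound. $\blacksquare$

### Proof of Proposition 1

Here $m\to h_\Delta\Sigma_{11}^{-1/2}\mu_\infty$, $S=O_p(1)$, and $X/\sqrt n\to_p\Sigma_{11}^{-1/2}\mu_\infty$. Since $z'X\ge|X|/8$ and $|z|\le2$, we have $|\hat t|\to_p\infty$. The normal equations are
$$\{(\hat tI-B)'(\hat tI-B)+ww'\}\hat m=(\hat tI-B)'X+ww'S.$$
Dividing by $\hat t|X|$ shows that $\hat t\hat m/|X|=X/|X|+o_p(1)$. Hence $|(I-\Pi_3)m|\to_p0$.

Write $s_i=a_i+\xi_i$ with $a_i=w_i'm$. Replace $a_3$ by
$$\tilde a_3=\operatorname{sgn}(a_3)\big(|m|^2-a_1^2-a_2^2\big)^{1/2},\qquad\operatorname{sgn}(0)=1.$$
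This changes $K_3$ by $o_p(1)$. Given $(X,\xi_1)$, the numbers $a_2$ and $|\tilde a_3|$ are fixed, while $\xi_2$ and $\operatorname{sgn}(a_3)\xi_3$ are independent standard normals. So $(a_2+\xi_2)^2+(\tilde a_3+\xi_3)^2$ is conditionally $\chi^2_2$ with noncentrality $|m|^2-a_1^2$. This law depends on $X$ alone. Adding $(a_1+\xi_1)^2$ therefore gives a $\chi_3^2$ variable with noncentrality $|m|^2$. $\blacksquare$

### Proof of Lemma 2

(i) Let $\rho>\kappa_q(\mathcal M_x)$. The open sets $\{\Pi:|\Pi m|^2<\rho|m|^2\}$, for $m\in\mathcal M_x\setminus\{0\}$, cover the compact set of rank-$q$ projections. Take a finite subcover, indexed by $m_1,\dots,m_N$. For $a>0$, the alternatives $am_i$, with their associated values of $t$, all give $X$ the mean $ax$. A one-step projection has the same law under each of them. For at least one $i$, therefore, $\Pr(|\Pi m_i|^2<\rho|m_i|^2)\ge1/N$. Letting $a\to\infty$ shows that the efficiency is at most $\rho$.

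(ii) Let $\rho<\inf_{x\ne0}\kappa_q(\mathcal N_x)$. For unit vectors $u$ and $y$, let $\operatorname{vol}(u,y)$ be the three-dimensional volume of the parallelepiped spanned by $u$, $Bu$, and $y$. Let $\Pi_y$ attain $\kappa_q(\mathcal N_y)$. On the compact set of unit vectors $u$ with $|\Pi_yu|^2\le\rho$, the function $\operatorname{vol}(u,y)$ is positive. It remains bounded away from zero there when its second argument ranges over a small neighborhood of $y$.

Finitely many such neighborhoods cover the unit sphere. We obtain a measurable map $\Pi(y)$ with finitely many values, and a constant $\delta>0$, such that $\operatorname{vol}(u,y)<\delta$ implies $|\Pi(y)u|^2>\rho$.

Use the rule $\Pi(X/|X|)$. For $u=m/|m|$, equation (1) gives $Bu=tu-(X-U_X)/|m|$. Hence $\operatorname{vol}(u,X/|X|)\le|U_X|/|m|$, and
$$\sup_{\mathcal A_d}\Pr\big(|\Pi m|^2<\rho|m|^2\big)\le\Pr\big(|U_X|\ge\delta\sqrt d\big)\to0.\qquad\blacksquare$$

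### Proof of Proposition 2

Suppose $Bv=\lambda v$ with $\lambda$ real and $v\ne0$. Take $u$ linearly independent of $v$, and let $x=(\lambda I-B)u$. Then $\mathcal M_x\supset u+\mathbb Rv$. The multiples of these vectors are dense in a plane, and every plane meets every hyperplane in a nonzero vector. So $\kappa_1(\mathcal M_x)=0$.

If $B$ has no real eigenvalue, take any $x\ne0$. As $t$ runs over $\mathbb R$, the direction of $(tI-B)^{-1}x$ moves continuously from $-x/|x|$ to $x/|x|$. Its inner product with any fixed vector vanishes at some point or in the limit. Again $\kappa_1(\mathcal M_x)=0$. Lemma 2(i) completes the proof. $\blacksquare$

### Proof of Theorem 2

*Upper bound.* Let $v_1,\dots,v_k$ be orthonormal eigenvectors, and take $x=v_1$. For $j\ge2$, the set $\mathcal M_x$ contains $v_1/(\lambda_j-\lambda_1)+\mathbb Rv_j$. The multiples of these vectors are dense in $\operatorname{span}(v_1,v_j)$.

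Fix a projection $\Pi$ of rank $q$. If $\Pi v_1=0$, the infimum in the definition of $\kappa_q$ is zero. Otherwise let $\Pi^\circ$ be $\Pi$ minus the projection on $\Pi v_1$, so that $\Pi^\circ$ has rank $q-1$. Some $j\ge2$ satisfies $|\Pi^\circ v_j|^2\le(q-1)/(k-1)$. For a suitable scalar $a$, we have $\Pi(v_j+av_1)=\Pi^\circ v_j$. Since $|v_j+av_1|\ge1$, Lemma 2(i) gives the bound.

*Two directions.* Let $P=(P_1,\dots,P_k)'$. Only its $j$th entry is nonzero at $\lambda_j$. Hence (3) gives $|f_j|=1$, and Lagrange interpolation gives $h=\sum_jf_jP_j$. Let $W$ be the $2\times k$ matrix with rows $\operatorname{Re}f'$ and $\operatorname{Im}f'$. Identifying $\mathbb R^2$ with $\mathbb C$,
$$W\frac{P(t)}{|P(t)|}=\frac{h(t)}{|h(t)|}.$$
The argument of $h(t)$ increases by $(k-1)\pi\ge\pi$ as $t$ runs over $\mathbb R$. Allowing signs and limits, every unit vector in $\mathbb R^2$ is thus the image under $W$ of a unit vector. Both singular values of $W$ are therefore at least one. Their squares sum to $k$, so $\|W\|^2\le k-1$.

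Let $G=W'W$, which has unit diagonal. The identity $P'GP=|h|^2=P'P$ gives
$$\sum_{j\ne l}\frac{G_{jl}X_jX_l}{(t-\lambda_j)(t-\lambda_l)}=0.$$
Define the skew-symmetric matrix $A$ by $A_{jl}=G_{jl}/(\lambda_j-\lambda_l)$ for $j\ne l$. Taking the residue at each $\lambda_j$ shows that $AX=0$. Also $G-I=BA-AB$, and $\|A\|$ is bounded uniformly in $X$ because $|G_{jl}|\le1$. By skew symmetry and (1),
$$m'(G-I)m=2m'A(tI-B)m=2m'Ax=-2m'AU_X.$$
The projection $\Pi$ on the row space of $W$ therefore satisfies
$$(k-1)|\Pi m|^2\ge|Wm|^2\ge|m|^2-C|m|\,|U_X|.\tag{9}$$
Its efficiency is at least $1/(k-1)$.

*General $q$.* Let $p=\lfloor q/2\rfloor$. Split the coordinates into $p$ blocks with sizes between $2$ and $\lceil k/p\rceil$. Apply the construction within each block, and add any further direction if $q$ is odd. Since $\lceil k/p\rceil-1\le(k-1)/p$, summing (9) over blocks gives efficiency at least $p/(k-1)$. $\blacksquare$

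### Proof of Lemma 3

We have $\mathcal N_x=\mathbb Rx\cup\bigcup_{t\in\mathbb R}L_t$, where $L_t=\{u:(tI-B)u\in\mathbb Rx\}$. Write
$$\operatorname{adj}(tI-B)\,x=\omega(t)P(t),$$
where $\omega$ is the monic greatest common divisor of the entries. Then $P$ has no complex zero, its leading coefficient is $x$, and $\deg P+\deg\omega=k-1$. Moreover $P(t)\in L_t$ when $\omega(t)\ne0$, and hence for all real $t$ by continuity.

By Assumption SE, $L_t$ has dimension one unless $t$ is an eigenvalue and $x$ lies in the range of $tI-B$. In that case $L_t$ is a plane and $\operatorname{adj}(tI-B)x=0$, so $\omega(t)=0$. There are at most $\deg\omega$ such planes. Together with the curve defined by the homogenization of $P$, they cover $\mathcal N_x$.

If $P$ is constant, each of these planes contains $P=x$, so the planes alone suffice. If $P$ is constant and there are no such planes, use any one plane containing $x$. $\blacksquare$

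### Proof of Lemma 4

Let $P_1,P_2,\dots$ now denote the vectors of forms that define the curves. Set
$$F(w_1,w_2)=\prod_i\operatorname{Res}(w_1'P_i,\,w_2'P_i),$$
where $\operatorname{Res}$ is the resultant of two binary forms of degree $\deg P_i$. We use three standard properties of resultants.

(a) $F$ is homogeneous of degree $D$ in each argument. Multiplying the matrix $(w_1,w_2)$ on the right by a $2\times2$ matrix $Q$ multiplies $F$ by $(\det Q)^D$.

(b) $F=0$ exactly when $w_1'u=w_2'u=0$ for some $u=P_i(t_0,t_1)$ with $(t_0,t_1)\in\mathbb C^2\setminus\{0\}$.

(c) If no $w_1'P_i$ is identically zero, then $F(w_1,w_2)=c\prod_{j=1}^Dw_2'u_j$. Here $c\ne0$ does not depend on $w_2$, and the $u_j$ are the values of each $P_i$ at the projective roots of $w_1'P_i$, counted with multiplicity.

The $u_j$ are nonzero, so (c) shows that $F$ is not identically zero on real pairs.

**Part (i).** Maximize $|F|$ over orthonormal pairs. The maximum is positive by (a). Let $\Pi$ project on the span of a maximizer $(w_1,w_2)$.

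Take a unit vector $m\in\mathcal S$, and write $|\Pi m|=\sin\phi$ with $0\le\phi\le\pi/2$. We may assume $\phi<\pi/2$. By (a), we may rotate the pair so that $m=\sin\phi\,w_1+\cos\phi\,u$, where $u$ is a unit vector orthogonal to $w_1$ and $w_2$. The function
$$\vartheta\mapsto F(\cos\vartheta\,w_1-\sin\vartheta\,u,\ w_2)$$
is a real trigonometric polynomial of degree at most $D$. Its absolute value is largest at $0$, and it vanishes at $\phi$ by (b).

A nonzero real trigonometric polynomial of degree at most $D$ has no zero at distance less than $\pi/(2D)$ from a global maximizer of its absolute value. This is a classical lemma of M. Riesz; see Glazyrin, Karasev, and Polyanskii (2021, Lemma 2.1). Hence $\phi\ge\pi/(2D)$.

**Part (ii).** For each curve, add a plane that shares a nonzero vector with it. From now on $\mathcal S$ and $F$ refer to the enlarged family, whose total degree is $\bar D\le2D$. Every unit vector $m\in\mathcal S$ can now be joined to $m^\perp$ by a path of unit vectors in $\mathcal S$.

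*Step 1: an extremal matrix.* Let $(\eta,\xi,\nu)$ be a uniformly distributed, positively oriented orthonormal basis of $\mathbb R^3$. For a real $3\times k$ matrix $W$, define
$$H(W)=\mathbb E\log|F(W'\eta,W'\xi)|.$$
By (a) and Gram–Schmidt, $H(W)$ differs by a constant from $\mathbb E\log|p_W|$, where $p_W=F(W'g_1,W'g_2)$ and $g_1,g_2$ are independent $N(0,I_3)$.

Carbery and Wright (2001) prove that a nonzero polynomial $p$ of degree at most $l$ in standard normal variables satisfies
$$\Pr\big(|p|\le a(\mathbb Ep^2)^{1/2}\big)\le C\,l\,a^{1/l}\qquad\text{for all }a>0,$$
with $C$ universal. The variables $\log\{|p_W|/(\mathbb Ep_W^2)^{1/2}\}$ are therefore uniformly integrable. It follows that $H$ is continuous with values in $[-\infty,\infty)$, and is finite exactly when $p_W\not\equiv0$.

The function $H$ is finite somewhere, and $H(aW)=H(W)+2\bar D\log a$ for $a>0$. Hence $H(W)-\frac12\|W\|_F^2$ attains a finite maximum, where $\|\cdot\|_F$ is the Frobenius norm. Fix a maximizer $W$. Varying its scale gives $\|W\|_F^2=2\bar D$. By (b), $Wu\ne0$ for every nonzero complex value $u$ of every $P_i$.

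Fix a unit vector $m\in\mathcal S$, and put $\psi(y)=H(W-ym')$ for $y\in\mathbb R^3$. Maximality gives
$$\psi(y)\le\psi(0)-y'Wm+|y|^2/2.\tag{10}$$

*Step 2: the Laplacian of $\psi$.* Let
$$\Gamma=\{Wu/(m'u):u\in\mathcal S,\ m'u\ne0\}.$$
This is a finite union of rationally parametrized arcs and points. Let $\ell$ denote arc length. We claim that, for every smooth compactly supported $\varphi\ge0$,
$$\int\psi\,\nabla^2\varphi\,dy\ge2\pi\int_\Gamma\varphi\,d\ell.\tag{11}$$
Write $\psi=\mathbb Eg$, where
$$g(y)=\log\big|F\big(W'\eta-(\eta'y)m,\ W'\xi-(\xi'y)m\big)\big|.$$
This is the logarithm of the modulus of a nonzero real analytic function on the connected manifold $\mathbb R^3\times SO(3)$. It is therefore locally integrable, and Fubini's theorem applies.

The function $g$ is constant in the direction $\nu$, so $\int g\,\partial_\nu^2\varphi\,dy=0$. By (a), $g$ is unchanged when $(\eta,\xi)$ is replaced by $(\xi,-\eta)$. Consequently,
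$$\int\psi\,\nabla^2\varphi\,dy=2\,\mathbb E\int g\,\partial_\xi^2\varphi\,dy=2\,\mathbb E\int\mathbb E[g\mid\eta]\;\nabla_\eta^2\varphi\,dy.\tag{12}$$
Here $\nabla^2_\eta=\partial_\xi^2+\partial_\nu^2$ is the Laplacian within planes orthogonal to $\eta$, and it depends only on $\eta$.

Fix $\eta$ and a plane $\{y:\eta'y=a\}$. For almost every $(\eta,a)$, property (c) applies to $w_1=W'\eta-am$, because $g>-\infty$ almost everywhere. On this plane,
$$g(y)=\text{const}+\sum_j\log|\xi'b_j(y)|,\qquad b_j(y)=Wu_j-(m'u_j)y.$$
Each $b_j$ satisfies $\eta'b_j=w_1'u_j=0$ and is not identically zero. Use orthonormal coordinates on $\eta^\perp$. By Jensen's formula, the average of $\log|\xi'b_j|$ over the unit circle of $\eta^\perp$ is
$$\log\max\big\{|b_{j1}+ib_{j2}|,\ |b_{j1}-ib_{j2}|\big\}-\log2.\tag{13}$$
The first entry is the modulus of an affine function of $y_1+iy_2$. The second is the modulus of an affine function of $y_1-iy_2$. So (13) is subharmonic on the plane.

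If $\gamma=Wu/(m'u)\in\Gamma$ lies in the plane, then $w_1'u=0$, so $u$ is proportional to some $u_j$. For that $j$, expression (13) equals $\log|y-\gamma|$ plus a constant. Its planar Laplacian is a point mass of size $2\pi$ at $\gamma$. Distinct points $\gamma$ give distinct indices $j$. Thus (12) is at least
$$4\pi\,\mathbb E\int_{\mathbb R}\sum_{\gamma\in\Gamma:\ \eta'\gamma=a}\varphi(\gamma)\,da=4\pi\int_\Gamma\varphi\;\mathbb E|\eta'\dot\gamma|\,d\ell=2\pi\int_\Gamma\varphi\,d\ell.$$
We used the area formula, with $\dot\gamma$ the unit tangent, and $\mathbb E|\eta'\dot\gamma|=1/2$. This proves (11).

*Step 3: the distance bound.* By (11), $\psi$ is subharmonic, and $\nabla^2\psi$ is a measure that dominates $2\pi\ell$ on $\Gamma$. The Riesz–Jensen formula in $\mathbb R^3$ states that the mean of $\psi$ on the sphere $|y|=R$ equals
$$\psi(0)+\frac1{4\pi}\int\Big(\frac1{|y|}-\frac1R\Big)_+d(\nabla^2\psi).$$
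By (10), this mean is at most $\psi(0)+R^2/2$.

Let $R_0=|Wm|>0$. Follow a path of unit vectors in $\mathcal S$ from $m$ until it first reaches $m^\perp$. Its image in $\Gamma$ starts at $Wm$ and tends to infinity, because $Wu\ne0$ at the endpoint. The image thus meets every sphere about the origin of radius at least $R_0$. For $R=eR_0$ we obtain
$$\frac{R^2}2\ge\frac12\int_{R_0}^R\Big(\frac1a-\frac1R\Big)da=\frac1{2e}.$$
Hence $|Wm|^2\ge e^{-3}$. Let $\Pi$ be a rank-three projection whose range contains the rows of $W$. For every unit vector $m\in\mathcal S$,
$$|\Pi m|^2\ge\frac{|Wm|^2}{\|W\|_F^2}\ge\frac1{4e^3D}>\frac1{81D}.\qquad\blacksquare$$

### Proof of Theorem 3

Put $D=k-1$. The lower bound for $q=2$ follows from Lemmas 2(ii), 3, and 4(i). It equals one when $k=2$, so let $k\ge3$.

*Sharpness for two directions.* Take an orthonormal basis $e_0,\dots,e_D$, and let
$$\bar v_j=\cos(j\pi/D)\,e_1+\sin(j\pi/D)\,e_2,\qquad j=1,\dots,D.$$
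Given $\delta\in(0,1)$, choose $v_j$ within distance $\delta$ of $\bar v_j$ so that $e_0,v_1,\dots,v_D$ is a basis. Define $Be_0=0$ and $Bv_j=jv_j$. The design $\Sigma_{11}=I$, $\Sigma_{21}=B$, $\Sigma_{22}=I+BB'$ is positive definite and satisfies Assumption SE. The set $\mathcal M_{e_0}$ contains $e_0/j+\mathbb Rv_j$, whose multiples are dense in $\operatorname{span}(e_0,v_j)$.

Any rank-two projection $\Pi$ annihilates a unit vector in $\operatorname{span}(e_0,e_1,e_2)$. That vector makes an angle of at most $\pi/(2D)$ with some unit vector $\bar u$ in one of the planes $\operatorname{span}(e_0,\bar v_j)$. So $|\Pi\bar u|\le\sin(\pi/(2D))$. Some $u\in\operatorname{span}(e_0,v_j)$ lies within $\delta$ of $\bar u$. Lemma 2(i) gives
$$E_2(\Sigma)\le\Big(\frac{\sin(\pi/(2D))+\delta}{1-\delta}\Big)^2,$$
and we let $\delta\to0$.

*Three or more directions.* The upper bound follows from Theorem 2. For the lower bound, note that the image of a curve under a linear map of $\mathbb R^k$ lies in a curve of no larger degree. To see this, divide the transformed forms by their common factor, and use a plane if the result is constant or zero.

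Fix $x\ne0$, and suppose a subspace with projection $\Pi$ has been chosen. By Lemmas 3 and 4(ii), there is a three-dimensional subspace that retains a share $1/(81D)$ of the squared length of every vector in $(I-\Pi)\mathcal N_x$. Add it to the chosen subspace. For every $u\in\mathcal N_x$, the squared distance to the chosen subspace is multiplied by at most $1-1/(81D)$.

Start from $\Pi=0$ and do this $p=\lfloor q/3\rfloor$ times. Since $q/5\le p\le D$,
$$\kappa_q(\mathcal N_x)\ge1-\Big(1-\frac1{81D}\Big)^p\ge\frac p{81D+p}\ge\frac q{410D}.$$
Lemma 2(ii) completes the proof. $\blacksquare$

### Proof of Proposition 3

(i) Let $v_1,\dots,v_k$ be orthonormal eigenvectors of $B$, with eigenvalues $\lambda_j$. The alternatives $(m,t)=(\sigma v_j,\lambda_j)$ all have $x=0$. Give $\sigma$ the density $1/(2L|\sigma|)$ on $e^L\le|\sigma|\le e^{2L}$, and let $\Pr_j$ denote the resulting mixture. Let $\xi\sim N(0,1)$ be independent of $(\sigma,X)$.

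For fixed $a\ne0$, the total variation distance between the laws of $a\sigma+\xi$ and $\sigma$ tends to zero as $L\to\infty$. Indeed, scaling $\sigma$ by $a$ moves its law by at most $|\log|a||/L$. Shifting it by $b$ moves its law by $O(|b|e^{-L}/L)$.

Write the projection of the rule as $\Pi(X,s_1)$, and define
$$\rho_j=\begin{cases}|\Pi(X,\sigma)v_j|^2&\text{if }w_1(X)'v_j\ne0,\\ \big(w_2(X,\xi)'v_j\big)^2&\text{if }w_1(X)'v_j=0.\end{cases}$$
The terms of the first kind sum to at most two, and those of the second kind to at most one. Hence $\sum_j\Pr(\rho_j\le3/k)\ge1$.

Under $\Pr_j$, conditionally on $X$, the variable $s_1$ is distributed as $\sigma w_1'v_j+\xi$. By bounded convergence, the total variation distance between the law of $|\Pi v_j|^2$ under $\Pr_j$ and the law of $\rho_j$ tends to zero. So $\sum_j\Pr_j(|\Pi v_j|^2\le3/k)\ge1-o(1)$. For each large $L$, some alternative with $|m|\ge e^L$ therefore satisfies $\Pr(|\Pi m|^2\le3|m|^2/k)\ge1/(2k)$. The efficiency is at most $3/k$.

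(ii) Let $B=\lambda I$. Take $t=\lambda$ and draw $m\sim N(0,\sigma^2I)$, where $\sigma$ is now a constant. Under this mixture, $S\sim N(0,(1+\sigma^2)I)$ is independent of $X$. Extend the rule to $k$ directions. The argument for Lemma 1(i) shows that $|\Pi S|^2/|S|^2$ has the $\operatorname{Beta}(q/2,(k-q)/2)$ distribution.

As $\sigma\to\infty$, we have $|m|\to_p\infty$ and $|\Pi m|/|m|-|\Pi S|/|S|\to_p0$. The beta distribution gives positive probability to $(0,\rho)$ for every $\rho>0$. Hence $\sup_{\mathcal A_d}\Pr(|\Pi m|^2<\rho|m|^2)$ does not tend to zero for any $\rho>0$. $\blacksquare$
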